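# Active Learning of Many Convex Classes: Optimal Query Complexity on Every Geodesic DAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many vertex labels must be queried to learn a partition of a given graph into at most $r$ geodesically convex classes. We answer this up to an absolute constant factor for every $r\ge2$ and every *geodesic DAG*, a directed acyclic graph in which all paths are shortest paths. Every finite partial order arises in this way. The answer is $\Theta(\log N)$, where $N$ counts the vertex sets with fewer than $r$ vertices on each path. A randomized algorithm attains this bound in expectation. It runs in expected polynomial time, is always correct, and needs neither $r$ nor an order of the classes.

For arbitrary graphs with $n$ vertices and positive edge weights we prove upper bounds only. The guarantee of our algorithm is within a constant factor of the known shortest path cover bound, and can be logarithmically smaller. A second algorithm needs no cover and makes $O(\log N'\log\log n)$ expected queries, where $N'$ counts the sets with at most $2r$ vertices on each shortest path.

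## KEYWORDS

active learning, geodesic convexity, multi-class, path cover, partial orders, query complexity

## 1 INTRODUCTION

This work determines the number of queries needed to learn any number of convex classes on any partial order. Thiessen and Gärtner [2020] showed that $r$ convex classes on a graph of diameter $d$ can be learned with $O(|\mathcal S|\,r\log d)$ queries, by binary search on each path of a shortest path cover $\mathcal S$. Their bound is available before any label is seen. However, it charges every path separately, although the labels on one path can say much about the next. One would like a label-independent bound that is tight for the given graph, together with an efficient algorithm that attains it.

With many classes, counting labelings does not give such a bound. If there are $H$ convex labelings with $r$ labels, the natural candidates are $\log H$ and $\log H/\log r$. The first is too large by a factor of order $\log r$ on an edgeless graph. The second is too small by the same factor on a path with $n$ vertices and $r=\sqrt n$. Convex classes also need not be ordered: one class can precede another on one path and follow it on a second path.

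Our main result, Theorem 4, concerns directed acyclic graphs (DAGs) in which every path is a shortest path. On each of them, the query complexity is within an absolute constant factor of

$$\log\big|\{A\subseteq V : \text{every path contains fewer than } r \text{ vertices of } A\}\big|,$$

and an efficient algorithm attains it. The lower bound already holds for monotone labelings, so knowing $r$ and an order of the classes saves at most a constant factor.

We first present the algorithm, which works on every graph. We then prove its optimality on geodesic DAGs. Finally, we extend the counting upper bound to arbitrary graphs, at the cost of a doubly logarithmic factor.

*Related work.* Path covers were used for learning directed cuts and convex classes on DAGs by Gärtner and Garriga [2007] and Missura and Gärtner [2011]. Thiessen and Gärtner [2021] study the query complexity of two convex classes in terms of hull sets, treewidth and the Radon number. Other work adds a margin [Bressan et al. 2021], changes the convexity [Bressan et al. 2025], or counts mistakes instead of queries [Sokolov et al. 2025].

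The closest result is that of Linial and Saks [1985a, 1985b]: a monotone *binary* labeling of a partial order with $N$ antichains can be identified with $O(\log N)$ queries. Their strategy is defined by counting antichains, which is #P-hard [Provan and Ball 1983]. Faigle et al. [1986] implement it on special orders, and Dubhashi et al. [1993] relate it to approximate counting. Tao [2025] gives bounds for monotone binary labels that are tight in the worst case over all orders of a given width. Theorem 4 extends the Linial–Saks bound to any number of unordered classes, with constants that do not depend on that number.

Our algorithm combines two known ideas. Fredman [1976] used weighted binary searches whose costs telescope. Barvinok and Samorodnitsky [2007] estimate the size of a set family by optimizing random weights over it. Lemma 2 is a version of their induction step, and Hazan et al. [2013] use a similar inequality for sequential sampling. What we add is the relaxation to which these ideas are applied, its analysis, and the matching multi-class lower bound.

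## 2 QUERYING WITH BIASED BINARY SEARCH

Let $G=(V,E)$ be a directed or undirected graph with $n\ge2$ vertices and positive rational edge weights. Its diameter $d$ is the largest number of edges on a shortest path. A vertex set is *convex* if it contains every shortest path whose two ends lie in it. A labeling $\lambda$ is *convex* if all its classes are, and it is a *convex $r$-partition* if it also has at most $r$ classes. Along a shortest path, each convex class occupies consecutive vertices.

The learner knows $G$, receives $\lambda(v)$ when it queries $v$, and must output $\lambda$. Answers are stored, so there are never more than $n$ queries. Throughout, $2\le r\le n$ and $\log$ has base two.

A *chain* is a nonempty subsequence of the vertices of a shortest path. A *chain partition* $\mathcal S$ is a partition of $V$ into chains. Deleting repeated vertices turns any shortest path cover into a chain partition that is no larger.

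A *link* is a pair of consecutive vertices of a chain in $\mathcal S$, and $L$ denotes the set of links. A link is *cut* if its ends have different labels. A set of links is *collinear* if some shortest path contains all their ends and the links span pairwise edge-disjoint subpaths of it. Collinear links may belong to different chains.

Under a convex $r$-partition, the label changes at most $r-1$ times along a shortest path. Hence the indicator vector of the cut links lies in the polytope

$$K=\Big\{x\in[0,1]^L : \sum_{e\in F}x_e\le r-1 \text{ for every collinear } F\subseteq L\Big\}.$$

We measure the size of $K$ with random weights. Let $\gamma_e$, for $e\in L$, be independent with $\Pr[\gamma_e=j]=2^{-j}$ for $j=1,2,\dots$, so that $\mathbb E\gamma_e=2$. Define

$$\Gamma_r(\mathcal S)=\mathbb E\max_{x\in K}\sum_{e\in L}\gamma_ex_e .$$

This quantity does not depend on the labels.

**THEOREM 1.** *There is a randomized algorithm that, given $G$, a chain partition $\mathcal S$ and $r$, runs in expected polynomial time and correctly infers every convex labeling. On a convex $r$-partition, with probability at least $1-1/n$ it makes at most*

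$$6|\m�athcal S|+4\,\Gamma_r(\mathcal S)$$

*queries. Moreover, $\Gamma_r(\mathcal S)\le|\mathcal S|\,(r-1)\big(3+\log(1+\frac d{r-1})\big)$.*

So the guarantee is always $O(|\mathcal S|\,r\log d)$. It can be smaller when collinear sets run across different chains.

Number the links $1,\dots,|L|$, chain by chain and in order along each chain. For a prefix $b\in\{0,1\}^t$, let

$$W(b)=\max\Big\{\sum_{e>t}\gamma_ex_e : x\in K,\ (x_1,\dots,x_t)=b\Big\},\qquad Z(b)=2^{\mathbb E W(b)}.$$

If no point of $K$ starts with $b$, we call $b$ *infeasible* and set $Z(b)=0$. The number $Z(b)$ stands in for the number of ways to complete $b$.

**LEMMA 2.** *For every prefix $b$ of length $t<|L|$, we have $Z(b0)+Z(b1)\le Z(b)$.*

**PROOF.** If at most one of $b0$ and $b1$ is feasible, the claim follows because $W(b)$ is at least the value of a feasible extension. So let both be feasible.

For every real $s$,

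$$\mathbb E(\gamma_{t+1}-s)^+\ge\log(1+2^{-s}). \tag{1}$$

For $s<0$, the left side is $2-s$ and the right side is at most $1-s$. For $s\ge0$, the left side equals $2^{1-s}$ at integers and is linear between them. By convexity it is at least $2^{1-s}\ge\log(1+2^{-s})$.

Put $s=W(b0)-W(b1)$. Then

$$W(b)\ge\max\{W(b0),\,W(b1)+\gamma_{t+1}\}=W(b0)+(\gamma_{t+1}-s)^+ .$$

Neither $W(b0)$ nor $W(b1)$ depends on $\gamma_{t+1}$. Applying (1), and then Jensen's inequality to the convex function $(y,z)\mapsto\log(2^y+2^z)$, gives

$$\mathbb EW(b)\ge\mathbb E\log\big(2^{W(b0)}+2^{W(b1)}\big)\ge\log\big(Z(b0)+Z(b1)\big).\qquad\square$$

We also use the following result of Gilbert and Moore [1959]. Given positive numbers $q_i,\dots,q_\ell$ with sum at most one, one can compute in polynomial time a strategy that finds any unknown index $j\in\{i,\dots,\ell\}$ with at most $\log(1/q_j)+2$ questions of the form "is $j\ge t$?".

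**PROOF OF THEOREM 1.** We process the chains in order. On a chain $v_1,\dots,v_\ell$, we query $v_1$, set $i=1$, and repeat the following search while $i<\ell$.

Let $b$ record which links before $v_i$ are cut, including the links of earlier chains. We look for the last index $j^*\ge i$ with $\lambda(v_{j^*})=\lambda(v_i)$. The outcome $j^*=j$ extends $b$ to $b_j=b\,0^{j-i}1$ if $j<\ell$, and to $b_\ell=b\,0^{\ell-i}$ otherwise. Repeated use of Lemma 2 gives

$$\sum_{j=i}^{\ell}Z(b_j)\le Z(b). \tag{2}$$

We compute an estimate $\hat Z_j$ of each $Z(b_j)$. Appendix A shows how to do this in expected polynomial time so that, with probability at least $1-1/n$, all estimates of the run satisfy $Z(b_j)/2\le\hat Z_j\le2Z(b_j)$. We then set

$$q_j=\frac{\hat Z_j}{2\sum_{t=i}^{\ell}\hat Z_t}+\frac1{2(\ell-i+1)},$$

omitting the first term if all estimates are zero.

For $t\ge i$, convexity gives $j^*\ge t$ exactly if $\lambda(v_t)=\lambda(v_i)$. So the Gilbert–Moore strategy finds $j^*$ with one query per question. We assign $\lambda(v_i)$ to $v_i,\dots,v_{j^*}$ and set $i=j^*+1$. If $j^*<\ell$, the new $v_i$ has already been queried, because no other query separates the outcomes $j^*$ and $j^*+1$. The output is correct whatever the estimates and the number of classes are.

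Now let $\lambda$ be a convex $r$-partition with $c$ cut links, and suppose that all estimates are accurate. Every prefix that occurs is feasible. By (2), $q_{j^*}\ge Z(b_{j^*})/(8Z(b))$, so the search costs at most

$$\log Z(b)-\log Z(b_{j^*})+5$$

queries. These differences telescope, as $\log Z$ equals $\Gamma_r(\mathcal S)$ at the empty prefix and $0$ at the full one. There are at most $|\mathcal S|+c$ searches. Also $2c\le\Gamma_r(\mathcal S)$, since the cut vector lies in $K$ and has expected weight $2c$. Including the first vertex of each chain, the total is at most

$$|\mathcal S|+\Gamma_r(\mathcal S)+5(|\mathcal S|+c)\le6|\mathcal S|+4\,\Gamma_r(\mathcal S).$$

For the last claim, the at most $d$ links of one chain are collinear. So for every integer $\theta\ge0$ and every $x\in K$, these links contribute at most $\theta(r-1)+\sum_e(\gamma_e-\theta)^+$ to the objective. This has expectation at most $\theta(r-1)+2^{1-\theta}d$. Choose $\theta=\lceil\log(1+\frac d{r-1})\rceil$ and sum over the chains. $\square$

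Correctness on a chain uses convexity only on that chain. As with unbiased binary search, a chain whose classes are consecutive is therefore learned exactly even if convexity fails elsewhere.

### 2.1 Unknown number of classes

The algorithm uses $r$ only to choose its biases. This dependence can be removed, even if the chain partition varies with $r$.

**COROLLARY 3.** *Let chain partitions $\mathcal S_2,\dots,\mathcal S_n$ be given, possibly all equal. An algorithm that is not told $r$ correctly infers every convex $r$-partition in expected polynomial time, with $O(|\mathcal S_r|+\Gamma_r(\mathcal S_r))$ expected queries.*

**PROOF.** Let $B_s=6|\mathcal S_s|+4\Gamma_s(\mathcal S_s)$. By Appendix A, we can compute numbers $\hat B_s=O(n)$ such that, with probability at least $1-1/n$, we have $B_s\le\hat B_s\le B_s+8$ for all $s$.

For $T=1,2,4,\dots$, take the largest $s$ with $\hat B_s\le T$, if there is one. Run the algorithm of Theorem 1 with $\mathcal S_s$ and $s$, and abort it if it asks for more than $T$ labels. Stop at the first run that finishes. Its output is correct.

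Suppose the estimates are accurate, and consider the first $T\ge\hat B_r$. The chosen $s$ is at least $r$, so this run finishes with probability at least $1-1/n$. In that case we have made at most $2T\le4(B_r+8)$ queries overall. The two failure events add at most $2$ to the expectation. $\square$

## 3 OPTIMALITY ON GEODESIC DAGS

A *geodesic DAG* is a DAG in which every directed path is a shortest path. Unweighted layered DAGs are examples, and so is the shortest path DAG from any root of any graph. Every DAG becomes geodesic if we number its vertices in topological order and give the edge $(i,j)$ weight $j-i$.

Write $u\preceq v$ if $v$ is reachable from $u$, and $u\prec v$ if in addition $u\ne v$. In a geodesic DAG, the chains are exactly the nonempty totally ordered sets. A set is convex exactly if it contains $v$ whenever it contains $u$ and $w$ with $u\prec v\prec w$.

In any graph, call $A\subseteq V$ a *$k$-family* if every shortest path contains at most $k$ of its vertices. Let $N_k(G)$ be the number of $k$-families. In a geodesic DAG, the $1$-families are the antichains. In an undirected graph, the $2$-families are the general position sets of Manuel and Klavžar [2018].

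**THEOREM 4.** *Let $G$ be a geodesic DAG, let $2\le r\le n$, and let $N=N_{r-1}(G)$.*

1. *A randomized algorithm that is given only $G$ correctly infers every convex $r$-partition in expected polynomial time, with $O(\log N)$ expected queries. The implied constant is absolute.*
2. *Every deterministic or randomized algorithm that always infers convex $r$-partitions correctly makes at least $\frac1{12}\log N$ expected queries on one of them. This holds even if it is promised that the labels lie in $\{0,\dots,r-1\}$ and never decrease along an edge.*

For example, take $\ell\ge r$ layers of $w$ vertices, with all edges between consecutive layers. The $(r-1)$-families are the sets that meet fewer than $r$ layers. So the query complexity is $\Theta(r(w+\log(\ell/r)))$, whereas the path cover bound is $O(rw\log\ell)$.

For the proof, put $k=r-1$ and let $\alpha$ be the largest size of a $k$-family. Subsets of $k$-families are $k$-families, and so is every set of $k$ vertices. Hence

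$$k\le\alpha\le\log N. \tag{3}$$

For $A\subseteq V$, let $h_A(v)$ be the largest size of a chain in $\{a\in A:a\preceq v\}$, or $0$ if this set is empty. With $\max\emptyset=0$,

$$h_A(v)=\max_{u\prec v}h_A(u)+\mathbf 1[v\in A]. \tag{4}$$

Thus $h_A$ is nondecreasing and determines $A$. If $A$ is a $k$-family, then $h_A$ takes values in $\{0,\dots,k\}$ and is a convex $r$-partition.

### 3.1 The upper bound

The classes of a convex partition may admit no consistent order. We show that its cut links are nevertheless among the links on which some $h_A$ increases, and that this remains true for the relaxation $K$.

**PROOF OF THEOREM 4(1).** By the theorem of Greene and Kleitman [1976], there is a chain partition $\mathcal S$ with

$$\sum_{C\in\mathcal S}\min\{|C|,k\}=\alpha. \tag{5}$$

It can be computed in polynomial time [Frank 1980]. In particular, $|\mathcal S|\le\alpha\le\log N$. We compute such a partition for every possible $r$ and apply Corollary 3. It remains to prove that $\Gamma_r(\mathcal S)\le8\log N$.

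Write links as $(u,v)$ with $u\prec v$, and order them by $(u,v)<(u',v')$ if $v\preceq u'$. This is a strict partial order. Since all paths are shortest, its totally ordered subsets are exactly the collinear sets. Let $\mathcal F$ consist of the sets of links that have no collinear subset of size $k+1$.

*Every $x\in K$ is an average of indicator vectors of members of $\mathcal F$.* Let $a_e$ be the largest $x$-weight of a collinear set, possibly empty, whose links are all smaller than $e$. The intervals $J_e=[a_e,a_e+x_e)$ lie in $[0,k)$. If $e<e'$, then $a_{e'}\ge a_e+x_e$, so comparable links have disjoint intervals.

Draw $\theta$ uniformly from $[0,1)$ and select the links whose intervals meet $\theta+\mathbb Z$. Link $e$ is selected with probability $x_e$. The selected set belongs to $\mathcal F$, because $[0,k)$ contains only $k$ points of $\theta+\mathbb Z$. Consequently,

$$\Gamma_r(\mathcal S)\le\mathbb E\max_{F\in\mathcal F}\sum_{e\in F}\gamma_e. \tag{6}$$

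*The family $\mathcal F$ has at most $2^\alpha N$ members, each of size at most $\alpha$.* Fix $F\in\mathcal F$. Let $p(v)$ be the largest size of a collinear subset of $\{(u',v')\in F:v'\preceq v\}$. Then $p$ is nondecreasing and takes values in $\{0,\dots,k\}$. It satisfies $p(u)<p(v)$ for every $(u,v)\in F$.

Suppose $p(v)>0$, and let $(u',v')$ be the last link of a set attaining $p(v)$. Removing it leaves a set counted by $p(u')$, and $u'\prec v$. So for every $v$,

$$p(v)-\max_{u\prec v}p(u)\in\{0,1\}.$$

Let $A$ be the set of vertices where this difference is $1$. Then $p$ satisfies the recursion (4), so $p=h_A$. As $p\le k$, the set $A$ is a $k$-family.

Hence $F$ is a subset of the links on which $h_A$ increases. A chain $C\in\mathcal S$ has at most $\min\{|C|,k\}$ such links, so by (5) there are at most $\alpha$ in total. There are $N$ choices for $A$ and then at most $2^\alpha$ choices for $F$.

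*Conclusion.* We have $\mathbb E(4/3)^{\gamma_e}=\sum_{j\ge1}(2/3)^j=2$. By (6), Jensen's inequality and (3),

$$(4/3)^{\Gamma_r(\mathcal S)}\le\sum_{F\in\mathcal F}\mathbb E\prod_{e\in F}(4/3)^{\gamma_e}=\sum_{F\in\mathcal F}2^{|F|}\le4^\alpha N\le N^3 .$$

Since $\log(4/3)>3/8$, we obtain $\Gamma_r(\mathcal S)\le8\log N$. $\square$

### 3.2 The lower bound

The $N$ labelings $h_A$ immediately give the bound $\log N/\log r$, as a query has $r$ possible answers. To remove the factor $\log r$, we reveal every sixteenth class boundary for free. A query then has at most sixteen possible answers. The main step is to show that the revealed boundaries carry only a fraction of the information.

**LEMMA 5.** *There are at least $N^{1/3}$ labelings $h_A$, with $A$ a $k$-family, that together take at most $16$ different values at each vertex.*

**PROOF.** If $k\le15$, take all $N$ labelings. So let $k\ge16$.

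For a $k$-family $A$ and an offset $o\in\{1,\dots,16\}$, let

$$B_o(A)=\{a\in A: h_A(a)\equiv o \pmod{16}\}.$$

These sixteen sets partition $A$. Fix for each $A$ an offset $o$ for which $B=B_o(A)$ has at most $\alpha/16$ vertices. Call $(o,B)$ the *sketch* of $A$.

Along a chain in $A$, the values of $h_A$ strictly increase. Along a largest chain in $\{a\in A:a\preceq v\}$, they are exactly $1,\dots,h_A(v)$. Therefore

$$h_B(v)=\big|\{i:1\le i\le h_A(v),\ i\equiv o \pmod{16}\}\big|.$$

This has two consequences. First, the sketch confines each $h_A(v)$ to at most sixteen consecutive values. Second, $B$ belongs to the collection $\mathcal B$ of all $\lceil k/16\rceil$-families with at most $\alpha/16$ vertices.

We bound $|\mathcal B|$ by counting tuples $(B^1,\dots,B^8)\in\mathcal B^8$. The union $U$ of such a tuple is a $k$-family, because $8\lceil k/16\rceil\le(k+15)/2\le k$. So there are at most $N$ choices for $U$.

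Given $U$, the tuple is described by the set $T=\{(v,i):v\in B^i\}\subseteq U\times\{1,\dots,8\}$. Here $|U|\le|T|\le\alpha/2$. The number of possible sets $T$ is therefore at most

$$\sum_{T\subseteq U\times\{1,\dots,8\}}8^{\alpha/2-|T|}=8^{\alpha/2}\,(9/8)^{8|U|}\le8^{\alpha/2}\,(9/8)^{4\alpha}\le2^{2.2\alpha}\le N^{2.2}.$$

Thus $|\mathcal B|^8\le N^{3.2}$, that is, $|\mathcal B|\le N^{0.4}$.

Some sketch is now shared by at least $N^{0.6}/16$ of the $k$-families. By (3), $N\ge2^{16}$, so this number is at least $N^{0.35}\ge N^{1/3}$. Their labelings are distinct by (4). $\square$

**PROOF OF THEOREM 4(2).** Draw the target uniformly from the $M\ge N^{1/3}$ labelings of Lemma 5, and fix the learner's random choices. Restricted to these targets, its decision tree has $M$ leaves and at most sixteen children per node. By Kraft's inequality, the average depth of a leaf is at least $\log_{16}M\ge\frac1{12}\log N$. Averaging over the random choices completes the proof. $\square$

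Allowing failure does not help much. A learner that makes at most $q$ queries and succeeds with probability at least $1/2$ on each of these targets satisfies $16^q\ge M/2$. Hence $q\ge\frac1{12}\log N-\frac14$.

The two bounds also show that $|\mathcal S|+\Gamma_r(\mathcal S)=\Theta(\log N)$ for the partition in (5). So on a geodesic DAG, the optimal number of queries can be approximated within a constant factor in randomized polynomial time, before any query is made.

### 3.3 A counting bound for arbitrary graphs

On other graphs, every shortest path cover can be much larger than the query complexity. Counting $k$-families still gives an upper bound.

Consider the *random order learner*. It visits the vertices in uniformly random order. If the current vertex lies on a shortest path between two earlier vertices with the same label, it receives that label. Otherwise it is queried. This is a form of selective sampling [Cohn et al. 1994], studied for monotone labels by Tao [2025]. It runs in polynomial time and is correct on every convex labeling.

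**THEOREM 6.** *On any directed or undirected graph with positive weights and a convex $r$-partition, the random order learner makes at most $(4+\ln\log n)\log N_{2r}(G)$ expected queries.*

**PROOF.** Write $N'=N_{2r}(G)$. For $X\subseteq V$, let $\operatorname{ext}(X)$ consist of the vertices of $X$ that lie on no shortest path between two other, equally labeled vertices of $X$. A shortest path contains at most two vertices of $\operatorname{ext}(X)$ from each class. So $\operatorname{ext}(X)$ and all its subsets are $2r$-families, and in particular $|\operatorname{ext}(X)|\le\log N'$.

We use backwards analysis [Seidel 1993]. Let $X_t$ be the set of the first $t$ vertices. Given $X_t$, the $t$-th vertex is uniform in it. That vertex is therefore queried with probability $\mathbb E|\operatorname{ext}(X_t)|/t$.

Let $t\le n/2^j$ for an integer $j\ge1$. A fixed set of $a$ vertices lies in $X_t$ with probability at most $2^{-ja}$. A union bound over the $2r$-families of size $a$ gives $\Pr[|\operatorname{ext}(X_t)|\ge a]\le\min\{1,N'2^{-ja}\}$. Summing over $a\ge1$,

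$$\mathbb E|\operatorname{ext}(X_t)|\le\frac{\log N'}j+2 .$$

The sum of $1/t$ over each range $n/2^{j+1}<t\le n/2^j$ is at most one. Treating the range $j=0$ with the bound $\log N'$, the expected number of queries is at most

$$\log N'+\sum_{j=1}^{\lfloor\log n\rfloor}\Big(\frac{\log N'}j+2\Big)\le(4+\ln\log n)\log N',$$

where we used $N'\ge n$. $\square$

In the unweighted, undirected $\sqrt n\times\sqrt n$ grid, for instance, a $2r$-family has at most $4r^2$ vertices by the Erdős–Szekeres theorem on monotone subsequences. Theorem 6 gives $O(r^2\log n\log\log n)$ queries, while every shortest path cover has at least $\sqrt n/2$ paths.

## 4 CONCLUSION

We characterized, up to an absolute constant, the query complexity of convex $r$-partitions on every geodesic DAG. On these graphs, covering by paths and searching each path is an optimal strategy, provided the chains are chosen well and the searches are biased. The biases can be computed without counting labelings.

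Several limitations remain. Our lower bound concerns geodesic DAGs only, and we do not claim that Theorems 1 and 6 are tight on other graphs. There, even deciding whether a nontrivial convex partition into a given number of classes exists is NP-hard [Artigas et al. 2011]. We do not know whether an efficient learner can avoid the factor $\log\log n$ in Theorem 6. Our main algorithm solves many linear programs, and we have optimized neither its running time nor its constants. Finally, all query bounds assume noise-free labels.

## A ESTIMATING THE SEARCH WEIGHTS

We first separate over $K$ in polynomial time. Given $x\in[0,1]^L$, it suffices to find a collinear set of largest $x$-weight. Fix a source $s$. Call an ordered pair $(u,v)$ *admissible* if its vertices form a link and

$$\operatorname{dist}(s,v)=\operatorname{dist}(s,u)+\operatorname{dist}(u,v)<\infty .$$

Draw an arc from an admissible pair $(u,v)$ to an admissible pair $(u',v')$ if $\operatorname{dist}(s,u')=\operatorname{dist}(s,v)+\operatorname{dist}(v,u')$.

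As the edge weights are positive, this auxiliary graph is acyclic. Its paths correspond exactly to the collinear sets on shortest paths starting at $s$. A heaviest path can be found by dynamic programming, and we try every $s$. By the equivalence of separation and optimization [Grötschel et al. 1988], we can test a prefix $b$ for feasibility, and compute $W(b)$ for given weights $\gamma$, in polynomial time.

If $b$ is infeasible, we return $\hat Z=0$. Otherwise, $0\le W(b)\le\sum_e\gamma_e$. Since $|L|\le n$ and $\mathbb E\gamma_e^2=6$, the variance of $W(b)$ is at most $6n^2$. By Chebyshev's inequality, the mean of $24n^5$ independent samples is within $1/2$ of $\mathbb EW(b)$ with probability at least $1-n^{-3}$. We round this mean to the nearest integer $g\in[0,2n]$ and return $\hat Z=2^g$. On that event, $|g-\mathbb EW(b)|\le1$, so $\hat Z$ is within a factor of two of $Z(b)$.

A run has at most $n$ searches with at most $n$ outcomes each. So all its estimates are accurate with probability at least $1-1/n$. For Corollary 3, we apply the procedure to the empty prefix and set $\hat B_s=6|\mathcal S_s|+4(g+1)$. Each weight $\gamma_e$ is sampled with two coin flips in expectation, so the expected running time is polynomial.
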